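\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\esup}{\operatornamewithlimits{ess.sup}}

\title{Sharp Error Bounds for the Risk-sensitive Limit\\
in Max-plus Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fleming, Kaise and Sheu proved that the logarithmic value of a risk-sensitive
control problem converges, as the risk parameter $\theta$ tends to infinity, to
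the value of a control problem with max-plus additive running cost. We replace
this limit by a two-sided estimate with leading term $R\theta^{-1/2}$, where $R$
is explicit and independent of the dimension. The control set is compact, the
data are Lipschitz in the state, the diffusion coefficient is bounded, and the
cost is bounded and $\frac12$-H\"older in time. The data may depend on the past
of the state, and the diffusion may be controlled and degenerate. For Markov
systems with state-independent diffusion and a given one-sided Lipschitz
constant $\kappa\ge0$ of the drift, the constant $R$ is best possible on both
sides. For Markov systems with strictly dissipative drift, $R$ grows only like
$\sqrt{\log T}$ with the horizon $T$, so that the approximation remains valid
for $T=e^{o(\theta)}$. This growth is optimal in the worst case when
$\theta\le T\le e^\theta$.
\end{abstract}

\section{Introduction}

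Exponential functionals of a diffusion with small noise are governed by the
cheapest way in which the noise can produce a bad outcome. Max-plus probability
turns this principle into a calculus. White noise is replaced by a disturbance
$v\in L^2$, and the expectation of a functional $Z$ is replaced by
\[
 E^+[Z]=\sup_v\Big\{Z(v)-\frac12\int_0^T|v(s)|^2ds\Big\}.
\]
See \cite{F04}. For control problems with an exponential-of-integral criterion,
the same passage to the limit leads to a differential game \cite{FS06},
\cite{J92}.

This paper concerns the integral-of-exponential criterion. Consider the system
\[
 dX(s)=f(X(s),u(s))ds+\theta^{-1/2}\sigma(X(s),u(s))dW(s),\qquad X(0)=x,
\]
and its logarithmic value
\[
 V_\theta=\frac1\theta\log\inf_{u}E\int_0^Te^{\theta l(X(s),u(s))}ds .
\]
The max-plus counterpart has the dynamics $\dot y=f(y,u)+\sigma(y,u)v$. Its value
$V$ is the infimum of $E^+[\esup_s l(y(s),u(s))]$ over a class of
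nonanticipative strategies $u=\alpha[v]$. Fleming, Kaise and Sheu \cite{FKS}
studied these problems for bounded $C^1$ data with bounded derivatives. They
characterized $V$ by a quasivariational inequality and proved a comparison
theorem for it, building on work of Barron and Ishii \cite{BI89}. From these
results they deduced their limit theorem \cite[Theorem 6.3]{FKS}:
\begin{equation}\label{limit}
 V_\theta\to V\quad\text{locally uniformly as }\theta\to\infty .
\end{equation}
Their proof gives no rate. It also requires Markov dynamics and a fixed horizon.

Our main result, Theorem \ref{main}, removes these three restrictions. We assume
that the control set is compact, that the data are continuous and Lipschitz in
the state path, that $\sigma$ and $l$ are bounded, and that $l$ is
$\frac12$-H\"older in time. Then, for every $\theta\ge1$,
\[
 -\frac{R}{\sqrt\theta}-\frac1\theta\log\Big(A\theta^2+\frac3T\Big)
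 \le V_\theta-V\le\frac{R}{\sqrt\theta}+\frac{\log T}{\theta},
\]
where $R$ and $A$ do not depend on $\theta$. Two Markov cases show what the
theorem says about $R$.

\medskip\noindent\textbf{Case 1.}
Let $\sigma$ be independent of the state, and let
$(f(y,u)-f(z,u))\cdot(y-z)\le0$, as in \cite[Section 8]{FKS}. Then
$R=L\Sigma\sqrt T$, where $L$ is the Lipschitz constant of $l$ and $\Sigma$
bounds the Hilbert--Schmidt norm of $\sigma$. No smaller constant is valid for
this class in either inequality.

\medskip\noindent\textbf{Case 2.}
Let $f$ be strictly dissipative. Then $R=O(\sqrt{\log(2+T)})$, with no smallness
condition on the Lipschitz constant of $\sigma$. Hence $V_\theta-V\to0$ whenever
$T\ge1$ and $\log T=o(\theta)$. For $\theta\le T\le e^\theta$ and $\theta$ large,
the worst-case error is of exact order $\sqrt{\theta^{-1}\log T}$.

\medskip
The order $\theta^{-1/2}$ is classical for the vanishing viscosity method with a
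continuous Hamiltonian on a fixed time interval \cite{CL84}, \cite{F64}. For
uniformly convex Hamiltonians it improves to $\theta^{-1}\log\theta$
\cite{CD25}, \cite{CG25}. These results do not cover \eqref{limit}, whose
limiting Hamiltonian is nonconvex, discontinuous and possibly infinite. In the
path-dependent setting, Ma, Ren, Touzi and Zhang \cite{MRTZ} treat uncontrolled
diffusions. Criens and Nendel \cite{CN26} consider exponential criteria for
controlled drifts and additive Gaussian noise. They bound the limit points by
the lower and upper values of a game. Criens and Fuchs \cite{CF26} allow a
controlled diffusion in an exit problem. There the controller maximizes, so the
limit is a control problem and not a game. The limit theorems of \cite{CF26}
and \cite{CN26} are qualitative. We know of no earlier rate for \eqref{limit}.

Section 2 formulates the problems and states the results. In Section 3 we
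construct functions, called gauges, which bound the mean distance between a
noisy and a noiseless trajectory driven by the same inputs. Section 4 shows that
any gauge also bounds the error in \eqref{limit}, up to logarithmic terms. Thus
an estimate on the scale of large deviations is reduced to a linear
differential inequality. No viscosity solutions are used. The upper estimate
uses an auxiliary deterministic trajectory, in the manner of the control with a
guide of Krasovskii and Subbotin \cite{KS88}. Averboukh \cite{A16} used guides to
compare stochastic games with ordinary expected payoffs. Here the disturbance of
the guide is chosen to produce an exponential supermartingale. The lower
estimate uses a finite game in which the disturbance keeps the cost high for a
definite length of time.

Section 5 contains the examples which prove optimality. In Section 6 we obtain
the infinite horizon max-plus value as a risk-sensitive limit in Cases 1 and 2.

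\section{Max-plus and risk-sensitive control}

\subsection{Problem formulation}

Fix $T>0$ and $x\in\R^n$. Let $\cC=C([0,T];\R^n)$ and
$\|y\|_s=\max_{t\le s}|y(t)|$. Matrices carry the Hilbert--Schmidt norm. The
functions $f$, $\sigma$, $l$ are defined on $[0,T]\times\cC\times U$, with values
in $\R^n$, $\R^{n\times d}$, $\R$, respectively. Throughout the paper we assume
the following, with constants $L,M,\Sigma>0$ and $K_f,K,L_1\ge0$.
\begin{itemize}
\item[(H1)] $U$ is a compact metric space, and $f$, $\sigma$, $l$ are continuous.
\item[(H2)] $|f(s,0,u)|\le K_f$, $|\sigma|\le\Sigma$, and
\begin{align*}
 |f(s,y,u)-f(s,z,u)|&\le K_f\|y-z\|_s,\\
 |\sigma(s,y,u)-\sigma(s,z,u)|&\le K\|y-z\|_s .
\end{align*}
\item[(H3)] $\sup l-\inf l\le M$, and
\[
 |l(s,y,u)-l(t,z,u)|\le L\|y(\cdot\wedge s)-z(\cdot\wedge t)\|_T+L_1|s-t|^{1/2}.
\]
\end{itemize}
In particular the data are nonanticipative. Some statements use a further
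condition, in which $\kappa\in\R$.
\begin{itemize}
\item[(H4)] At time $s$ the data depend on the path only through its value at
$s$, and
\[
 (f(s,y,u)-f(s,z,u))\cdot(y-z)\le\kappa|y-z|^2,\qquad y,z\in\R^n .
\]
\end{itemize}

Let $W$ be a $d$-dimensional $\{\mathcal F_s\}$-Brownian motion on a filtered
probability space satisfying the usual conditions. A control is a progressively
measurable $U$-valued process $u$. It determines a unique solution $X=X^u$ of
\begin{equation}\label{sde}
 dX(s)=f(s,X,u(s))ds+\theta^{-1/2}\sigma(s,X,u(s))dW(s),\qquad X(0)=x.
\end{equation}
We set
\[
 V_\theta=\frac1\theta\log\inf_uE\int_0^Te^{\theta l(s,X^u,u(s))}ds .
\]

For measurable $u:[0,T]\to U$ and $v\in L^2([0,T];\R^d)$, let $y=y^{u,v}$ solve
\begin{equation}\label{ode}
 \dot y(s)=f(s,y,u(s))+\sigma(s,y,u(s))v(s),\qquad y(0)=x.
\end{equation}
The energy of $v$ is $I_s=I_s(v)=\frac12\int_0^s|v(t)|^2dt$. We use the strategy
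class $\Gamma$ of \cite[Section 3]{FKS}. It consists of the maps $\alpha$ which
assign to each $v$ a function $\alpha[v]:[0,T]\to U$ in such a way that
\begin{itemize}
\item[(S1)] $\alpha[v]$ is right-continuous and has left limits;
\item[(S2)] $v=\tilde v$ a.e.\ on $[0,s]$ implies $\alpha[v]=\alpha[\tilde v]$ at
every point of $[0,s]$.
\end{itemize}
No measurability in $v$ is required. The max-plus value is
\[
 V=\inf_{\alpha\in\Gamma}J(\alpha),\qquad
 J(\alpha)=\sup_v\Big\{\esup_{0\le s\le T}
 l(s,y^{\alpha[v],v},\alpha[v](s))-I_T(v)\Big\}.
\]

\begin{lem}\label{Jform}
For $\alpha\in\Gamma$,
\[
 J(\alpha)=\sup_v\sup_{0\le s<T}\{l(s,y^{\alpha[v],v},\alpha[v](s))-I_s(v)\}.
\]
\end{lem}
\begin{proof}
The inequality $\le$ follows from $I_s\le I_T$. Conversely, given $v$ and $s<T$,
replace $v$ by $v1_{[0,s]}$. By (S2) the cost at time $s$ is unchanged, and the
total energy becomes $I_s(v)$. By (S1) the cost is right-continuous in time, so
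its essential supremum is at least its value at $s$.
\end{proof}

\subsection{The error estimate and its optimality}

Write $\rho_\kappa(t)=(\int_0^te^{2\kappa s}ds)^{1/2}$.

\begin{thm}\label{main}
Assume \textup{(H1)--(H3)}. For every $\theta\ge1$,
\begin{equation}\label{est}
 -\frac{R}{\sqrt\theta}-\frac1\theta\log\Big(A\theta^2+\frac3T\Big)
 \le V_\theta-V\le\frac{R}{\sqrt\theta}+\frac{\log T}{\theta},
\end{equation}
where $R$ may be chosen as follows.
\begin{itemize}
\item[\textup{(a)}] In general,
\[
 R=3L\Sigma\sqrt T\exp\big(\tfrac32K_fT+3K\sqrt{MT}\big).
\]
\item[\textup{(b)}] If \textup{(H4)} holds with $\kappa\ge0$,
\[
 R=L\Sigma\rho_\kappa(T)\exp\big(2K\sqrt{MT}\big).
\]
\item[\textup{(c)}] If \textup{(H4)} holds with $\kappa=-\gamma<0$,
\[
 R=2L\Sigma\,e^{K^2M/\gamma}\sqrt{\gamma^{-1}\log(2+\gamma T)} .
\]
\end{itemize}
Here $A=C(1+|x|)^2e^{CT}$ in \textup{(a)} and \textup{(b)}, and $A=C(1+|x|)^2$ in
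\textup{(c)}. The constant $C$ depends only on the constants in \textup{(H2)},
\textup{(H3)} and, in \textup{(c)}, on $\gamma$. If $f$ is bounded, then $|x|$ may
be replaced by $\sup|f|$ in $A$.
\end{thm}

\begin{rem}
The assumptions of \cite{FKS} imply (H1)--(H4), with bounded and
time-independent data. The values there at initial time $t$ are ours with
horizon $T-t$. Theorem \ref{main} therefore strengthens \cite[Theorem 6.3]{FKS} to
\[
 \sup_{x\in\R^n}|V_\theta(t,x)-V(t,x)|
 \le C\sqrt{\frac{T-t}\theta}+\frac{C+2\log\theta+|\log(T-t)|}{\theta}
\]
for $0\le t<T$ and $\theta\ge1$, with $C$ independent of $t$ and $\theta$.
\end{rem}

\begin{thm}\label{sharp}
\textup{(i)} For every $\kappa\ge0$ and $T>0$ there is a problem satisfying
\textup{(H1)--(H4)} with $K=0$ for which $\sqrt\theta(V_\theta-V)\to R$ as
$\theta\to\infty$. Here $R$ is the constant of Theorem \ref{main}\textup{(b)}.

\noindent\textup{(ii)} For every $\kappa\ge0$, $T>0$ and $\eta>0$ there is a
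problem with smooth data satisfying \textup{(H1)--(H4)} with $K=0$ for which,
with $R$ again as in \textup{(b)},
\[
 \limsup_{\theta\to\infty}\sqrt\theta(V_\theta-V)\le-R/\sqrt{1+\eta^2}.
\]
When $\kappa=0$ this problem satisfies the assumptions of \cite{FKS}.

\noindent\textup{(iii)} Let $n=d=1$, $x=0$, $U=[-3,3]$, $f(y,u)=u-y$ and
$\sigma=1$, so that $\kappa=-1$. There is an absolute constant $\theta_0$ with the
following property. Whenever $\theta\ge\theta_0$ and $\theta\le T\le e^\theta$,
there is a cost $l(y,u)$, depending on $\theta$ and $T$ but satisfying
\textup{(H3)} with $M=1$, $L=3$, $L_1=0$, for which
\[
 V_\theta-V\ge\frac1{5000}\sqrt{\frac{\log T}\theta}+\frac{\log T}\theta .
\]
\end{thm}

\begin{rem}
The logarithmic terms in \eqref{est} are also needed. If $l=0$, then
$V_\theta-V=\theta^{-1}\log T$. If $l=-\sqrt s$, then
$V_\theta-V\le-\theta^{-1}\log(\theta^2/2)$. In both examples $L$ may be taken
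arbitrarily small. We do not claim that the constants in (a) and (c), or the
factors containing $K$, are optimal. Nor do we decide whether $\sqrt{\log T}$ is
needed in (c) throughout the range $1\ll T\ll\theta$.
\end{rem}

\section{Comparison of trajectories}

\subsection{Deterministic estimates}

Write $f^v(s,y,a)=f(s,y,a)+\sigma(s,y,a)v(s)$.

\begin{lem}\label{det}
There are constants $F\le C(1+|x|)e^{CT}$ and $\Lambda\le Ce^{CT}$ with the
following properties. If $I_T(v)\le M$, $y=y^{u,v}$ and $y'=y^{u',v}$, then
$|f(s,y,a)|\le F$ for all $s\in[0,T]$ and $a\in U$, and
\begin{gather}
 |y(s)-y(t)|\le\omega(|s-t|),\qquad
 \text{where }\omega(\zeta)=F\zeta+\Sigma\sqrt{2M\zeta},\label{modulus}\\
 \|y-y'\|_T\le\Lambda\int_0^T|f^v(s,y,u(s))-f^v(s,y,u'(s))|\,ds.\label{stab}
\end{gather}
In case \textup{(c)} the factors $e^{CT}$ may be dropped. If $f$ is bounded, we
may take $F=\sup|f|$.
\end{lem}
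\begin{proof}
Gronwall's inequality gives
$\|y\|_T\le(|x|+K_fT+\Sigma\sqrt{2MT})e^{K_fT}$. Since
$|f(s,y,a)|\le K_f(1+\|y\|_T)$, this provides $F$. Then \eqref{modulus} follows
from the Cauchy--Schwarz inequality. Let $\eta(s)$ denote the integrand in
\eqref{stab}. We have
\[
 \|y-y'\|_s\le\int_0^s\{\eta(t)+(K_f+K|v(t)|)\|y-y'\|_t\}dt,
\]
so \eqref{stab} holds with $\Lambda=\exp(K_fT+K\sqrt{2MT})$.

In case (c) we have, almost everywhere,
\[
 \frac d{ds}|y|\le-\gamma|y|+K_f+\Sigma|v|,\qquad
 \frac d{ds}|y-y'|\le(K|v|-\gamma)|y-y'|+\eta .
\]
The first inequality gives $\|y\|_T\le|x|+K_f/\gamma+\Sigma\sqrt{M/\gamma}$. Since
$K|v|-\gamma\le K^2|v|^2/(4\gamma)$, the second gives \eqref{stab} with
$\Lambda=e^{K^2M/(2\gamma)}$.
\end{proof}

By \eqref{modulus}, all trajectories $y^{u,v}$ with $I_T(v)\le M$ lie in one
compact set $\cK_0\subset\cC$.

\subsection{Gauges}

We fix $\theta$. In what follows $\nabla$ and $D^2$ act on the variable $\xi$.

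\begin{defi}
A \textit{gauge} consists of numbers $b\ge0$, $m_0>0$ and a $C^2$ function
$\phi(s,\xi,m)$ on $[0,T]\times\R^n\times(0,\infty)$ with the following
properties. First, $\partial_m\phi=0$ when $|\xi|=m$. Second, let $s\in[0,T]$,
$y,z\in\cC$, $u\in U$ and $v\in\R^d$. Put $\Delta f=f(s,y,u)-f(s,z,u)$, and
define $\Delta\sigma$ and $\Delta l$ in the same way. Then, at $\xi=y(s)-z(s)$ and
$m=m_0\vee\|y-z\|_s$,
\begin{gather}
 \phi\ge e^{bM}|\Delta l|,\label{G1}\\
 \partial_s\phi+\nabla\phi\cdot(\Delta f+\Delta\sigma\,v)
 +\frac1{2\theta}\tr\big(\sigma\sigma^T(s,y,u)D^2\phi\big)\le\frac b2|v|^2\phi .
 \label{G2}
\end{gather}
We write $\phi_0=\phi(0,0,m_0)$.
\end{defi}

\begin{prop}\label{gauges}
In each of the cases \textup{(a)}, \textup{(b)}, \textup{(c)} of Theorem
\ref{main} there is a gauge with $\phi_0\le R/\sqrt\theta$.
\end{prop}
\begin{proof}
Under (H4) we have $|\Delta\sigma|\le K|\xi|$ and $|\Delta l|\le L|\xi|$, as one
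sees by using constant paths. In cases (b) and (c) the gauge will not depend on
$m$, and $m_0$ is arbitrary.

\textit{Case} (b). Put $b=K\sqrt{T/M}$, $\lambda=\kappa+K\sqrt{M/T}$ and
\[
 g=e^{2\lambda(T-s)}|\xi|^2+\theta^{-1}\Sigma^2\rho_\lambda(T-s)^2 .
\]
With $g$ in place of $\phi$, the left side of \eqref{G2} is at most
\[
 (-2\lambda+2\kappa+2K|v|)e^{2\lambda(T-s)}|\xi|^2\le\frac b2|v|^2g,
\]
because $2K|v|\le2K\sqrt{M/T}+\frac b2|v|^2$. Let $g_0=g(0,0)$ and
\begin{equation}\label{amgm}
 \phi=Le^{bM}\,\frac{g+g_0}{2\sqrt{g_0}} .
\end{equation}
Then \eqref{G2} holds. Also $\phi\ge Le^{bM}\sqrt g\ge Le^{bM}|\xi|$, which gives
\eqref{G1}. Finally
$\phi_0=L\Sigma e^{K\sqrt{MT}}\rho_\lambda(T)/\sqrt\theta$, and
$\rho_\lambda(T)\le e^{K\sqrt{MT}}\rho_\kappa(T)$.

\textit{Case} (a). We replace $|\xi|^2$ by
\[
 G(\xi,m)=m^2-|\xi|^2+|\xi|^4/m^2 .
\]
This smooth substitute for the squared supremum norm is due to Zhou; see
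\cite[Section 4.1.1]{GP22}, and \cite{Z20} for related functionals. We have
$\partial_mG=0$ when $|\xi|=m$. For $|\xi|\le m$, direct calculation gives
\[
 \tfrac34m^2\le G\le m^2,\qquad|\nabla G|\le2m,\qquad D^2G\le10\,\mathrm{Id}.
\]
Hence $\nabla G\cdot(\Delta f+\Delta\sigma\,v)\le3(K_f+K|v|)G$. Put
\[
 b=\tfrac32K\sqrt{T/M},\qquad\lambda=\tfrac32\big(K_f+K\sqrt{M/T}\big),\qquad
 m_0^2=\Sigma^2T/\theta,
\]
\[
 g=e^{2\lambda(T-s)}G+5\theta^{-1}\Sigma^2\rho_\lambda(T-s)^2 .
\]
Since $3K|v|\le3K\sqrt{M/T}+\frac b2|v|^2$, the function $g$ satisfies
\eqref{G2}. Let $\phi$ be $2/\sqrt3$ times the right side of \eqref{amgm}, with
$g_0=g(0,0,m_0)$. Then \eqref{G2} holds, and $\phi\ge Le^{bM}m$ gives \eqref{G1}.
Since $g_0\le6e^{2\lambda T}\Sigma^2T/\theta$, we obtain
$\phi_0\le\sqrt8\,L\Sigma e^{bM+\lambda T}\sqrt{T/\theta}\le R/\sqrt\theta$.

\textit{Case} (c). Put $b=K^2/\gamma$, $\beta=\gamma\theta/(4\Sigma^2)$,
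$q=\beta|\xi|^2$ and
\[
 g=e^q+1+\frac\gamma4(T-s),\qquad
 \phi=\psi(g),\qquad\psi(g)=Le^{bM}\sqrt{\beta^{-1}\log g}.
\]
Since $\log g\ge q$, we have \eqref{G1}. The gradient $\nabla\phi$ is a positive
multiple of $\xi$, and
\[
 \xi\cdot\nabla\phi=\frac{qe^q}{g\log g}\,\phi\le\phi .
\]
Using $K|v|\le\frac\gamma2+\frac b2|v|^2$, we find
\[
 \nabla\phi\cdot(\Delta f+\Delta\sigma\,v)\le(K|v|-\gamma)\,\xi\cdot\nabla\phi
 \le-\frac\gamma2\,\xi\cdot\nabla\phi+\frac b2|v|^2\phi .
\]
The function $\psi$ is increasing and concave on $(1,\infty)$, so
$D^2\phi\le\psi'(g)D^2g$. Therefore
\begin{align*}
 \partial_s\phi-\frac\gamma2\,\xi\cdot\nabla\phi
 +\frac1{2\theta}\tr(\sigma\sigma^TD^2\phi)
 &\le\psi'(g)\Big\{-\frac\gamma4-\gamma qe^q
   +\frac{\beta\Sigma^2}\theta(1+2q)e^q\Big\}\\
 &=\frac\gamma4\,\psi'(g)\{(1-2q)e^q-1\}\le0 .
\end{align*}
This proves \eqref{G2}. Finally
$\phi_0=Le^{bM}\sqrt{\beta^{-1}\log(2+\gamma T/4)}\le R/\sqrt\theta$.
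\end{proof}

Fix a gauge. Let $u$ be a control, and let $v$ be a progressively measurable
process with $I_T(v)<\infty$ a.s. Put $X=X^u$, $y=y^{u,v}$,
$\xi(s)=X(s)-y(s)$ and $m(s)=m_0\vee\|X-y\|_s$. Define
\begin{equation}\label{Pi}
\begin{aligned}
 \Pi_s&=e^{-bI_s}\phi(s,\xi(s),m(s)),\\
 q_s(a)&=e^{-bI_s}\sigma(s,X,a)^T\nabla\phi(s,\xi(s),m(s)),\quad a\in U,
\end{aligned}
\end{equation}
and $w(s)=q_s(u(s))$.

\begin{lem}\label{ito}
Almost surely, for all $s\in[0,T]$,
\begin{gather}
 0\le\Pi_s\le\phi_0+\int_0^sw(t)\cdot\big(\theta^{-1/2}dW(t)-v(t)dt\big),
 \label{key}\\
 |l(s,X,u(s))-l(s,y,u(s))|\le\Pi_s\quad\text{if }I_s\le M.\label{cost}
\end{gather}
\end{lem}
\begin{proof}
Nonnegativity and \eqref{cost} follow from \eqref{G1}. With differences taken
between $X$ and $y$, equations \eqref{sde} and \eqref{ode} give
\[
 d\xi=(\Delta f+\Delta\sigma\,v)ds+\sigma(s,X,u)\big(\theta^{-1/2}dW-v\,ds\big).
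\]
Apply It\^o's formula to $\Pi$. The process $m$ is continuous and nondecreasing,
and $dm$ is carried by $\{|\xi|=m\}$, so the term $\partial_m\phi\,dm$ vanishes.
Now \eqref{G2} gives \eqref{key}.
\end{proof}

\section{Proof of the error estimate}

Adding a constant to $l$ does not change $V_\theta-V$. In this section we
therefore assume $0\le l\le M$. The parameter $\theta$ and a gauge are fixed. We
use grids $t_k=kh$, $0\le k\le N$, with $h=T/N$.

\subsection{Upper estimate}

Given $\alpha\in\Gamma$, we would like to have both $u=\alpha[v]$ and $v=w$. These
two relations are circular, and $\alpha$ need not be measurable. We solve them
approximately by means of the next lemma. It is a variant of
\cite[Lemma 4.8]{FKS} and is proved in the Appendix.

\begin{lem}\label{approx}
Let $\alpha\in\Gamma$, $\delta>0$, $0\le t<t'\le T$ and $q\in C(U;\R^d)$. Let
$v\in L^2$ be given on $[0,t)$. There is a right-continuous step function
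$u:[t,t')\to U$ with the following property. If $v$ is extended by
$v(s)=q(u(s))$ on $[t,t')$, and by any $L^2$ function afterwards, then
$\dist(u(s),\alpha[v](s))<\delta$ on $[t,t')$.
\end{lem}

\begin{prop}\label{upper}
For every $\alpha\in\Gamma$, we have
$V_\theta\le J(\alpha)+\phi_0+\theta^{-1}\log T$.
\end{prop}
\begin{proof}
\textit{Step 1. Construction of a control.}
Fix a dense sequence in $C(U;\R^d)$. Suppose that $u$ and $v$ have been defined
on $[0,t_k)$. Then $q_{t_k}$ in \eqref{Pi} is determined and is
$\mathcal F_{t_k}$-measurable. Let $\hat q_k$ be the first member of the sequence
within uniform distance $h$ of $q_{t_k}$. Extend $u$ and $v$ to $[t_k,t_{k+1})$ by
Lemma \ref{approx}, with $q=\hat q_k$ and $\delta=h$. We fix one such extension
for each of the countably many values of $(\hat q_0,\dots,\hat q_k)$. The
resulting processes are progressively measurable. On every sample path,
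\begin{equation}\label{close}
 \dist(u(s),\alpha[v](s))<h,\qquad|v(s)-q_{t_k}(u(s))|\le h
 \qquad(t_k\le s<t_{k+1}).
\end{equation}
Put
\[
 \tau=T\wedge\inf\{s:I_s\ge M\},\qquad D_s=\frac12\int_0^s|w(t)-v(t)|^2dt .
\]
On $[0,\tau]$ the guide $y=y^{u,v}$ coincides with the trajectory
$\bar y\in\cK_0$ driven by $u$ and $v1_{[0,\tau)}$.

\textit{Step 2. We show that $D_\tau\to0$ in probability as $h\to0$.}
By (H2), $E|X(s)-X(t)|^4\le C|s-t|^2$ with $C$ independent of the control. So the
laws of $X$ are tight. It suffices to prove uniform convergence on the event
$\{X\in\cK\}$ for each compact $\cK\subset\cC$. On this event, and for
$s\le\tau$, the vector $q_s(a)$ is a fixed continuous function of
\[
 (s,X,\bar y,I_s,a)\in[0,T]\times\cK\times\cK_0\times[0,M]\times U .
\]
This function is bounded and uniformly continuous. By \eqref{close}, $v$ is
therefore bounded on $[0,\tau)$, uniformly in $h$. Thus $I_s-I_{t_k}=O(h)$ for
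$t_k\le s<t_{k+1}\wedge\tau$. For these $s$,
\[
 |w(s)-v(s)|\le h+\max_{a\in U}|q_s(a)-q_{t_k}(a)|,
\]
and the right side tends to zero uniformly.

\textit{Step 3. A pathwise bound for the cost.}
Apply \eqref{stab} to the controls $u$, $\alpha[v]$ and the disturbance
$v1_{[0,\tau)}$. The data are uniformly continuous on $[0,T]\times\cK_0\times U$.
Hence \eqref{close} yields deterministic numbers $\epsilon_h\ge0$, tending to
zero with $h$, such that for $s<\tau$
\[
 l(s,y,u(s))\le l(s,y^{\alpha[v],v},\alpha[v](s))+\epsilon_h
 \le J(\alpha)+I_s+\epsilon_h .
\]
The last inequality is Lemma \ref{Jform}. By \eqref{cost},
\begin{equation}\label{pathwise}
 l(s,X,u(s))\le J(\alpha)+\epsilon_h+I_{s\wedge\tau}+\Pi_{s\wedge\tau}
\end{equation}
for $s<\tau$. This also holds for $\tau\le s<T$, since then $I_\tau=M\ge l$ and
the other terms are nonnegative.

\textit{Step 4. Exponential estimate.}
Completing the square in \eqref{key} gives
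\[
 \theta(\Pi_s+I_s-D_s)\le\theta\phi_0+\sqrt\theta\int_0^sw\cdot dW
 -\frac\theta2\int_0^s|w|^2dt .
\]
The exponential of the right side is a nonnegative local martingale. Therefore
$E\exp\{\theta(\Pi+I-D)_{s\wedge\tau}\}\le e^{\theta\phi_0}$. For $\eta>0$ and
$s<T$, we deduce from \eqref{pathwise} that
\[
 Ee^{\theta l(s,X,u(s))}
 \le e^{\theta(J(\alpha)+\epsilon_h+\phi_0+\eta)}+e^{\theta M}P(D_\tau>\eta).
\]
Integrate over $s$. Since $\theta$ is fixed, we may let $h\to0$ and then
$\eta\to0$.
\end{proof}

\subsection{Lower estimate}

A high cost at one instant counts fully in $V$ but does not affect $V_\theta$. We
first show that the disturbance can force a nearly optimal cost during a total
time $\zeta$. For $0<\zeta\le T$ put
\[
 \delta(\zeta)=L\omega(\zeta)+L_1\sqrt\zeta,\qquad
 \mu(\zeta)=2\delta(\zeta)+2L\Lambda\omega(\zeta).
\]
By (H3) and \eqref{modulus},
\begin{equation}\label{time}
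 |l(s,y^{u,v},a)-l(t,y^{u,v},a)|\le\delta(\zeta)
 \quad\text{if }|s-t|\le\zeta,\ I_T(v)\le M,\ a\in U.
\end{equation}

Let $h\le\zeta$ and $N_0=\lceil\zeta/h\rceil\le N$. Fix a nonempty finite set
$U_0\subset U$ and a level $c\ge0$. Consider the following game of perfect
information. In round $k=0,\dots,N-1$, the controller chooses a constant value
$u_k\in U_0$ for $u$ on $[t_k,t_{k+1})$. The opponent then chooses $v\in L^2$ on
that interval. Call $k$ \textit{marked} if
\[
 l(t_k,y^{u,v},u_k)-I_{t_k}(v)>c .
\]
The opponent wins if at least $N_0$ indices are marked. Otherwise the controller
wins.

\begin{lem}\label{game}
If $0\le c<V-\mu(\zeta)$, then the opponent has a winning strategy.
\end{lem}
\begin{proof}
There are finitely many rounds, so by backward induction one player has a
winning strategy. Suppose that it is the controller. Given $v$, let $u=(u_k)$ be
the reply prescribed by this strategy, and let $y=y^{u,v}$. If $k$ is unmarked,
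put $u'_k=u_k$. If $k$ is marked, let $u'_k$ be a minimizer of $l(t_k,y,\cdot)$ on
$U$, selected by a fixed rule. Then $u'_k$ depends only on $v|_{[0,t_k]}$. So the
step functions $u'=(u'_k)$, with $u'(T)=u'_{N-1}$, define a strategy
$\alpha\in\Gamma$. We shall show that $J(\alpha)\le c+\mu(\zeta)$, which is a
contradiction.

Write $y'=y^{u',v}$. By Lemma \ref{Jform}, it suffices to prove that
\begin{equation}\label{goal}
 l(s,y',u'_k)\le c+I_s(v)+\mu(\zeta),\qquad t_k\le s<t_{k+1}.
\end{equation}
This is clear if $I_s(v)>M$. Otherwise we may replace $v$ by $v1_{[0,s]}$ and
assume that $I_T(v)\le M$. We claim that
\begin{equation}\label{safe}
 l(t_k,y,u'_k)\le c+I_{t_k}(v)+\delta(\zeta).
\end{equation}
For unmarked $k$ this follows from the definition. Let $k$ be marked, and play
the winning strategy against $\tilde v=v1_{[0,t_k)}$. This produces controls
$\tilde u_j$ and a trajectory $\tilde y$ equal to $y$ on $[0,t_k]$. Take $N_0$
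consecutive indices which include $k$. One of them, say $j$, is unmarked in this
play, and $|t_j-t_k|\le(N_0-1)h<\zeta$. By the choice of $u'_k$ and \eqref{time},
\[
 l(t_k,y,u'_k)\le l(t_k,\tilde y,\tilde u_j)
 \le l(t_j,\tilde y,\tilde u_j)+\delta(\zeta)
 \le c+I_{t_j}(\tilde v)+\delta(\zeta).
\]
Since $I_{t_j}(\tilde v)\le I_{t_k}(v)$, this proves \eqref{safe}.

The controls $u$ and $u'$ differ on a set of measure at most $(N_0-1)h<\zeta$.
By \eqref{stab}, $\|y-y'\|_T\le2\Lambda\omega(\zeta)$. Using \eqref{time} again,
\[
 l(s,y',u'_k)\le l(t_k,y,u'_k)+\delta(\zeta)+2L\Lambda\omega(\zeta).
\]
Together with \eqref{safe} this gives \eqref{goal}.
\end{proof}

\begin{prop}\label{lower}
For $0<\zeta\le T$, we have
$V_\theta\ge V-\phi_0-\mu(\zeta)+\theta^{-1}\log\zeta$.
\end{prop}
\begin{proof}
If $V\le\mu(\zeta)$, this follows from $l\ge0$. Otherwise fix
$0\le c<V-\mu(\zeta)$. It suffices to prove that every control satisfies
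\begin{equation}\label{lowgoal}
 E\int_0^Te^{\theta l(s,X,u(s))}ds\ge\zeta e^{\theta(c-\phi_0)} .
\end{equation}
Every control is a limit in $ds\times dP$-measure of controls which take
finitely many values and are equal to an $\mathcal F_{t_k}$-measurable variable
$u_k$ on each interval $[t_k,t_{k+1})$ of a uniform grid; see
\cite[Section 3.2]{Kr80}. Along such a sequence the solutions of \eqref{sde}
converge in $L^2(P;\cC)$, by dominated convergence and the inequalities of Doob
and Gronwall. Hence the costs converge. We may thus assume that $u$ has this
form, with values in a finite set $U_0$. After refining the grid, $h\le\zeta$.

Let $v$ be the reply to $u$ given by the winning strategy of Lemma \ref{game}. On
$[t_k,t_{k+1})$ it is a function of $(u_0,\dots,u_k)$. Since $U_0$ is finite, $v$
is progressively measurable and $I_T(v)$ is bounded. The times
$\tau_1<\dots<\tau_{N_0}$ of the first $N_0$ marked indices are stopping times.
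Moreover $I_{\tau_j}\le M$, because $c\ge0$.

We now use the change of measure behind the elementary half of the
Bou\'e--Dupuis formula \cite{BD98}. Define
\[
 \frac{dQ}{dP}=\exp\Big(\sqrt\theta\int_0^Tv\cdot dW-\theta I_T\Big).
\]
Under $Q$, the process $\tilde W=W-\sqrt\theta\int_0^\cdot v\,dt$ is a Brownian
motion. The right side of \eqref{key} equals
$\phi_0+\theta^{-1/2}\int_0^sw\cdot d\tilde W$. It is a nonnegative local
martingale under $Q$, so $E^Q\Pi_{\tau_j}\le\phi_0$. Let
$Z_j=l(\tau_j,X,u(\tau_j))$. By \eqref{cost} and the definition of a marked index,
$Z_j-I_{\tau_j}\ge c-\Pi_{\tau_j}$. Jensen's inequality gives
\begin{align*}
 Ee^{\theta Z_j}
 &=E^Q\exp\Big(\theta Z_j-\theta I_{\tau_j}
   -\sqrt\theta\int_0^{\tau_j}v\cdot d\tilde W\Big)\\
 &\ge\exp\big(\theta E^Q[Z_j-I_{\tau_j}]\big)\ge e^{\theta(c-\phi_0)} .
\end{align*}
Summing over $j$, we obtain
\[
 E\sum_{k=0}^{N-1}h\,e^{\theta l(t_k,X,u_k)}
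 \ge N_0h\,e^{\theta(c-\phi_0)}\ge\zeta e^{\theta(c-\phi_0)} .
\]
This holds on every uniform refinement of the grid, with the same $u$ and $X$.
Letting $h\to0$ gives \eqref{lowgoal}, by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Use the gauge of Proposition \ref{gauges}. The upper estimate follows from
Proposition \ref{upper} by taking the infimum over $\alpha$. For $\zeta\le1$ we
have $\mu(\zeta)\le C_0\sqrt\zeta$, where
\[
 C_0=1+2L(1+\Lambda)(F+\Sigma\sqrt{2M})+2L_1 .
\]
Take $\zeta=\min\{T,(C_0\theta)^{-2}\}$. Then $\mu(\zeta)\le1/\theta$, and
Proposition \ref{lower} gives
\[
 V_\theta-V\ge-\phi_0-\frac1\theta\log\frac e\zeta
 \ge-\frac R{\sqrt\theta}-\frac1\theta\log\Big(3C_0^2\theta^2+\frac3T\Big).
\]
By Lemma \ref{det}, $3C_0^2$ is bounded by a number $A$ of the stated form.
\end{proof}

\section{Extremal examples}

In this section we prove Theorem \ref{sharp}.

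\subsection{Tangential noise}

Let $d=1$, let $U$ be the unit circle in $\R^2$, and let $u^\perp$ be the rotation
of $u$ through a right angle. A planar martingale which moves perpendicularly to
its position at unit variance rate has a deterministic increase of its squared
radius. This effect is well known in stochastic control; see \cite{CR23}. A
disturbance in $L^2$ which acts in the same direction leaves the radius unchanged.

\begin{proof}[Proof of Theorem \ref{sharp}\textup{(i)}]
Let $n=2$, $x=0$ and
\[
 f=\kappa y,\qquad\sigma=u^\perp,\qquad l=|y|\wedge1 .
\]
Then $L=\Sigma=1$, $K=0$ and $R=\rho_\kappa(T)$. Let $0<\delta<1$. Hold $u$
constant until $|y|$ first reaches $\delta$, and use $u=y/|y|$ from then on. This
strategy is in $\Gamma$, and it keeps $|y|\le\delta e^{\kappa T}$ for every $v$.
Hence $V=0$.

For any control,
$X(s)=\theta^{-1/2}\int_0^se^{\kappa(s-t)}u^\perp(t)\,dW(t)$. The norm of the
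integrand is deterministic, so It\^o's formula gives
\[
 E|X(s)|^2=\rho_\kappa(s)^2/\theta,\qquad E|X(s)|^4\le3\big(E|X(s)|^2\big)^2 .
\]
By the Paley--Zygmund inequality, $|X(s)|^2\ge(1-\delta)\rho_\kappa(s)^2/\theta$
with probability at least $\delta^2/3$. Integrating over $(1-\delta)T\le s\le T$,
we get
\begin{equation}\label{PZ}
 V_\theta\ge\min\Big\{1,\sqrt{\frac{1-\delta}\theta}\,\rho_\kappa((1-\delta)T)\Big\}
 +\frac1\theta\log\frac{\delta^3T}3 .
\end{equation}
Since $\delta$ is arbitrary, $\liminf\sqrt\theta\,V_\theta\ge R$. Theorem
\ref{main} gives $\limsup\sqrt\theta\,V_\theta\le R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}\textup{(ii)}]
Let the state be $(y,z)\in\R^2\times\R$, with initial value $(0,-T)$, and let
\[
 f=(\kappa y,1),\qquad\sigma=(u^\perp,0),\qquad
 l=-\frac{u\cdot y}{\sqrt{1+|y|^2}}+\eta\arctan z .
\]
Then $L=\sqrt{1+\eta^2}$, $\Sigma=1$, $K=0$ and
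$R=\sqrt{1+\eta^2}\,\rho_\kappa(T)$. For $\kappa=0$, the data and their first
derivatives are bounded. The disturbance $v=0$ gives $y=0$ and $z(s)=s-T$ against
every strategy. Hence $V\ge0$.

Let $Y$ be the planar component of $X$. Hold the control constant on $[0,h)$, so
that $Y(h)\ne0$ a.s., and use $u=Y/|Y|$ afterwards. Then
$d|Y|^2=(2\kappa|Y|^2+\theta^{-1})ds$ for $s\ge h$. In particular $Y$ stays away
from the origin, the closed-loop equation has a strong solution, and
$|Y(s)|\ge\theta^{-1/2}\rho_\kappa(s-h)$. Put $\chi(t)=t/\sqrt{1+t^2}$. Letting
$h\to0$, we obtain
\[
 V_\theta\le\frac{\log T}\theta+\max_{0\le s\le T}
 \big\{-\chi\big(\theta^{-1/2}\rho_\kappa(s)\big)-\eta\arctan(T-s)\big\}.
\]
The expression in braces is at most $-\eta\arctan(T/2)$ on $[0,T/2]$. For large
$\theta$ it is increasing on $[T/2,T]$. Hence, for large $\theta$, the maximum is
attained at $s=T$. It follows that
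$\limsup\sqrt\theta\,V_\theta\le-\rho_\kappa(T)$.
\end{proof}

\subsection{A dissipative system with many wells}

In the last example the cost compels the controller to imitate motion in a
tilted periodic potential. A deterministic disturbance pays for every barrier
that it crosses. The noise crosses the barriers if it is given enough time.

\begin{proof}[Proof of Theorem \ref{sharp}\textup{(iii)}]
Let $\theta\ge3$ and $r=\frac1{100}\sqrt{\theta^{-1}\log T}$. Then
$\theta^{-1/2}/100\le r\le1/100$. Put
\[
 B(y)=r\Big(\frac12+\sin\frac yr\Big),\qquad
 l(y,u)=\min\Big\{\frac r5,\ \frac{r|y|}5+|u-y-B(y)|\Big\}.
\]
This cost satisfies (H3) with the stated constants.

We first show that $V\le2r^2$. Let $u$ be the projection of $y+B(y)$ onto $U$.
This Lipschitz feedback defines a strategy in $\Gamma$. Until $|y|$ first reaches
$1$, we have $\dot y=B(y)+v$ and $l=r|y|/5$. Define
\[
 S(y)=2\int_0^yB^-(z)dz\quad(y\ge0),\qquad S(y)=2\int_y^0B^+(z)dz\quad(y\le0),
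\]
where $B^\pm=\max\{\pm B,0\}$. The function $S$ is Lipschitz, and
$S'(y)(B(y)+v)\le\frac12v^2$ for $y\ne0$. Hence $S(y(s))\le I_s$ up to that time.
Over one period, of length $2\pi r$, the integral of $B^-$ is
$(\sqrt3-\pi/3)r^2>\pi r^2/5$. The integral of $B^+$ is larger. Therefore
\[
 S(y)\ge\frac{2\pi r^2}5\Big\lfloor\frac{|y|}{2\pi r}\Big\rfloor
 \ge\frac{r|y|}5-2r^2 .
\]
So $l-I_s\le2r^2$ until $|y|$ reaches $1$. The same bound holds afterwards, since
then $l\le r/5$ and $I_s\ge r/5-2r^2$. Lemma \ref{Jform} gives $V\le2r^2$.

Next we estimate $V_\theta$ from below. Let $\tilde B=B-r/10$ and
\[
 p(y)=2\theta\int_{-\infty}^y\exp\Big(-2\theta\int_z^y\tilde B(t)dt\Big)dz .
\]
For $z\le y$ we have $\int_z^y\tilde B\ge\frac25r(y-z)-2r^2$. Thus
\[
 0<p\le\bar p:=3r^{-1}e^{4\theta r^2},\qquad\frac1{2\theta}p'+\tilde Bp=1 .
\]
Fix a smooth function $\chi_0:\R\to[0,1]$, supported in $[-1,1]$ and equal to $1$
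on $[-\frac12,\frac12]$. Put
\[
 \psi(y)=\chi_0(y)\int_0^yp(z)dz,\qquad
 \mathcal L^u\psi=\frac1{2\theta}\psi''+(u-y)\psi' .
\]
Since $|p'|/(2\theta)\le2\bar p$, we have $|\psi|\le\bar p$ and
$|\mathcal L^u\psi|\le C_1\bar p$ with an absolute constant $C_1$. If
$l(y,u)<r/10$, then $|y|<\frac12$ and $u-y>\tilde B(y)$, so that
$\mathcal L^u\psi(y)\ge1$.

For any control, let $\nu$ be the expected Lebesgue measure of the set of
$s\in[0,T]$ for which $l(X(s),u(s))\ge r/10$. It\^o's formula gives
\[
 \bar p\ge E\psi(X(T))\ge T-\nu-C_1\bar p\,\nu .
\]
For large $\theta$ we have $2\bar p\le600\,T^{1/2+1/2500}\le T$. Hence
$\nu\ge T/(2(C_1+1)\bar p)$. The cost of the control is at least
$\nu e^{\theta r/10}$. Therefore
\[
 V_\theta-V-\frac{\log T}\theta
 \ge\frac r{10}-6r^2-\frac1\theta\log\frac{6(C_1+1)}r .
\]
Since $\theta^{-1/2}/100\le r\le1/100$, the right side is at least $r/50$ once
$\theta$ exceeds an absolute constant.
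\end{proof}

\section{Long time horizons}

Let the data be independent of time and satisfy (H1)--(H4). We now display the
initial state and the horizon by writing $V(x;T)$ and $V_\theta(x;T)$. A strategy
can be restricted to a shorter interval, so Lemma \ref{Jform} shows that $V(x;T)$
is nondecreasing in $T$. Its finite limit $V_\infty(x)$ is the function considered
in \cite[Section 8]{FKS} in connection with nonlinear $H$-infinity control.
Theorem \ref{main} allows $\theta$ and $T$ to tend to infinity together.

\begin{cor}\label{long}
Let $T=T(\theta)\to\infty$ as $\theta\to\infty$. Then
$V_\theta(x;T)\to V_\infty(x)$ for every $x$ in each of the following cases:
\begin{itemize}
\item[\textup{(i)}] $K=0$, $\kappa=0$ and $T=o(\theta)$;
\item[\textup{(ii)}] $\kappa<0$ and $\log T=o(\theta)$.
\end{itemize}
For every $c>0$, the conclusion can fail in \textup{(i)} when $T=c\theta$, and in
\textup{(ii)} when $T=e^{c\theta}$.
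\end{cor}
\begin{proof}
In (i) we have $R=L\Sigma\sqrt T$ and $\log A=O(T)$. In (ii) we have
$R=O(\sqrt{\log T})$, and $A$ is independent of $T$. In both cases the two bounds
in \eqref{est} tend to zero. For $T=c\theta$, take the problem of Theorem
\ref{sharp}(i) with $\kappa=0$. There $V_\infty(0)=0$, while \eqref{PZ} gives
$\liminf V_\theta(0;c\theta)\ge\min\{1,\sqrt c\}$. For $T=e^{c\theta}$, take $l=0$.
\end{proof}

\begin{cor}
Assume $\kappa<0$. Let $\lambda=\lambda(\theta)\in(0,1]$ satisfy
$\log(1/\lambda)=o(\theta)$. Then, for every $x$,
\[
 \lim_{\theta\to\infty}\frac1\theta\log\inf_u
 E\int_0^\infty e^{-\lambda s}e^{\theta l(X(s),u(s))}ds=V_\infty(x).
\]
\end{cor}
\begin{proof}
We may assume $0\le l\le M$. Let $T=\theta M/\lambda$, with $\theta M\ge1$. For
every control, the integral over $[T,\infty)$ is at most
$1/\lambda\le T\le e^{\theta V_\theta(x;T)}$. Hence the expression under the limit
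is at most $V_\theta(x;T)+\theta^{-1}\log2$. Restricting the integral to
$[0,\sqrt\theta]$ shows that it is at least
$V_\theta(x;\sqrt\theta)-\theta^{-1/2}$. Both bounds tend to $V_\infty(x)$ by
Corollary \ref{long}(ii).
\end{proof}

\appendix
\section{Proof of Lemma \ref{approx}}

The construction follows the idea of \cite[Appendix A]{FKS}. Put $s_0=t$. Suppose
that $s_j<t'$ and that $v$ has been defined on $[0,s_j)$. By (S2), the point
$a_j=\alpha[v](s_j)$ does not depend on the continuation of $v$. Continue $v$
provisionally by the constant $q(a_j)$, and set
\[
 s_{j+1}=t'\wedge\inf\{s\ge s_j:\dist(\alpha[v](s),a_j)\ge\delta\}.
\]
By right-continuity, $s_{j+1}>s_j$. Define $u=a_j$ and $v=q(a_j)$ on
$[s_j,s_{j+1})$. By (S2), later changes of $v$ do not affect $\alpha[v]$ on
$[0,s_{j+1}]$. So the required inequality holds on $[s_j,s_{j+1})$. If
$s_{j+1}<t'$, then right-continuity also gives $\dist(a_{j+1},a_j)\ge\delta$.

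It remains to show that $t'$ is reached in finitely many steps. Otherwise $s_j$
increases strictly to a limit $s_\infty\le t'$. Since $q$ is bounded, the function
$v$ constructed on $[0,s_\infty)$ and extended by zero belongs to $L^2$. It
satisfies $\alpha[v](s_j)=a_j$ for all $j$. Then $\alpha[v]$ has no left limit at
$s_\infty$, contrary to (S1). \qed

\begin{thebibliography}{99}

\bibitem{A16} Yu.~Averboukh, Approximate solutions of continuous-time stochastic
games, arXiv:1602.04785.

\bibitem{BI89} E.~N.~Barron and H.~Ishii, The Bellman equation for minimizing the
maximum cost, \textit{Nonlinear Anal.} 13 (1989), 1067--1090.

\bibitem{BD98} M.~Bou\'e and P.~Dupuis, A variational representation for certain
functionals of Brownian motion, \textit{Ann. Probab.} 26 (1998), 1641--1659.

\bibitem{CD25} L.-P.~Chaintron and S.~Daudin, Optimal rate of convergence in the
vanishing viscosity for uniformly convex Hamilton--Jacobi equations, preprint,
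2025.

\bibitem{CG25} M.~Cirant and A.~Goffi, Convergence rates for the vanishing
viscosity approximation of Hamilton--Jacobi equations: the convex case, preprint,
2025.

\bibitem{CR23} A.~M.~G.~Cox and B.~A.~Robinson, Optimal control of martingales in
a radially symmetric environment, \textit{Stochastic Process. Appl.} 159 (2023).

\bibitem{CL84} M.~G.~Crandall and P.-L.~Lions, Two approximations of solutions of
Hamilton--Jacobi equations, \textit{Math. Comp.} 43 (1984), 1--19.

\bibitem{CF26} D.~Criens and F.~Fuchs, Risk-sensitive exit-time control for
stochastic differential equations with path-dependent coefficients,
arXiv:2607.18192.

\bibitem{CN26} D.~Criens and M.~Nendel, A small-noise analysis of controlled
functional differential equations with Gaussian noise, arXiv:2607.22362.

\bibitem{F64} W.~H.~Fleming, The convergence problem for differential games II,
in \textit{Advances in Game Theory}, Princeton University Press, 1964, 195--210.

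\bibitem{F04} W.~H.~Fleming, Max-plus stochastic processes,
\textit{Appl. Math. Optim.} 49 (2004), 159--181.

\bibitem{FKS} W.~H.~Fleming, H.~Kaise and S.-J.~Sheu, Max-plus stochastic control
and risk-sensitivity, \textit{Appl. Math. Optim.} 62 (2010), 81--144. Statements
are numbered as in arXiv:0901.3007.

\bibitem{FS06} W.~H.~Fleming and H.~M.~Soner, \textit{Controlled Markov Processes
and Viscosity Solutions}, 2nd ed., Springer, 2006.

\bibitem{GP22} M.~Gomoyunov and A.~Plaksin, Equivalence of minimax and viscosity
solutions of path-dependent Hamilton--Jacobi equations, arXiv:2204.09275.

\bibitem{J92} M.~R.~James, Asymptotic analysis of nonlinear stochastic
risk-sensitive control and differential games, \textit{Math. Control Signals
Systems} 5 (1992), 401--417.

\bibitem{KS88} N.~N.~Krasovskii and A.~I.~Subbotin, \textit{Game-Theoretical
Control Problems}, Springer, 1988.

\bibitem{Kr80} N.~V.~Krylov, \textit{Controlled Diffusion Processes}, Springer,
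1980.

\bibitem{MRTZ} J.~Ma, Z.~Ren, N.~Touzi and J.~Zhang, Large deviations for
non-Markovian diffusions and a path-dependent Eikonal equation,
\textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016), 1196--1216.

\bibitem{Z20} J.~Zhou, Viscosity solutions to second order path-dependent
Hamilton--Jacobi--Bellman equations and applications, arXiv:2005.05309.

\end{thebibliography}

\end{document}
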